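\documentclass[a4paper,11pt]{article}

\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DP}{\mathtt{DP}}
\newcommand{\Solve}{\mathtt{Solve}}

\title{A Simpler PTAS for the Min-Max $r$-Gathering Problem on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The min-max $r$-gathering problem asks for an assignment of users to facilities in which every facility in use receives at least $r$ users and the longest trip is as short as possible. Kumabe and Maehara showed that on a tree with $n$ users and facilities, a $(1+\epsilon)$-approximation can be found in $n^{O(1/\epsilon)}$ time for $0<\epsilon\le 1$. We give a shorter, self-contained proof of their theorem. Each facility offers a number of seats, and each user and seat carries one fixed label, its rounded depth. Unmatched users and seats move toward the root, and a single inequality says when a user and a seat may cancel. This rule replaces the rounded tree metric, the shifting of arrays, and the system of transition conditions in the original proof.
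\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

An instance of the \emph{min-max $r$-gathering problem} consists of a positive integer $r$, a set $\U$ of users, and a set $\F$ of facilities in a metric space. A \emph{solution} assigns every user to a facility so that each facility receives either no user or at least $r$ users. Its \emph{cost} is the largest distance from a user to the assigned facility, and we seek the minimum cost $\OPT$. Such lower bounds arise in evacuation planning~\cite{akagi}, and in data publishing, where small groups endanger anonymity~\cite{aggarwal}.

In general metrics, the best ratio achievable in polynomial time is $3$, unless P${}={}$NP~\cite{armon}. On a line, the problem can be solved exactly in polynomial time~\cite{akagi,sarker}. Ahmed et al.~\cite{ahmed} studied \emph{spiders}, that is, trees with one branching vertex. Kumabe and Maehara proved that the problem is NP-hard already on spiders~\cite{km-hard}. For trees, they gave a polynomial-time approximation scheme (PTAS), and observed that a fully polynomial one would imply P${}={}$NP~\cite{km-tree}. A related clustering problem, in which clusters must be connected, was recently solved exactly on trees~\cite{vandijk}.

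\subsection{Our Contribution}

We give a simpler proof of the main theorem of~\cite{km-tree}.

\begin{theorem}[Kumabe and Maehara]\label{ptas}
For every $0<\epsilon\le 1$, a solution of cost at most $(1+\epsilon)\OPT$ to the min-max $r$-gathering problem on a tree can be computed in $(|\U|+|\F|)^{O(1/\epsilon)}$ time.
\end{theorem}

Here $r$ is part of the input, and larger values of $\epsilon$ are covered by $\epsilon=1$. As in~\cite{km-tree}, arithmetic operations take unit time, and the time to read the tree is not counted.

The proof in~\cite{km-tree} makes the tree binary, replaces its metric by an integral one, and bounds the distortion. It then runs a dynamic program (DP) whose state at a vertex $v$ counts the users that leave the subtree of $v$ and the users that are promised to enter it, both by their distance from $v$. These two arrays must be shifted in opposite directions along every edge. The transition has to tell apart several ways in which a user can reach a facility, and it takes six auxiliary arrays and eight conditions.

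Our state says nothing about users outside the subtree. It records the \emph{empty seats} inside it, and treats a seat exactly like a user. Everything recorded now has a fixed position, so we can label it once, by its rounded distance from the \emph{root}. This has three consequences.
\begin{itemize}
\item Labels never change, so nothing is shifted.
\item Edge lengths are never added to labels, so they need not be integral. We work in the given metric, and there is no rounded instance to compare it with.
\item A user and its seat always meet in the same way, at a common ancestor. One cancellation rule therefore serves all inner vertices, whatever their degree.
\end{itemize}

Several ingredients are not new. The plan of guessing the optimum, rounding distances from the root, and counting by distance class is that of~\cite{km-tree}. The later paper~\cite{km-spider} tries all user--facility distances instead of using binary search, and so do we. On spiders, it rounds the positions of users and facilities and keeps the two-array state described above. (Its extension to trees is in an appendix that we have not consulted; our comparison is with~\cite{km-tree}.) Counting the vertices of each label is the usual method on graphs of bounded clique-width~\cite{espelage}, which include fixed powers of trees~\cite{gurski}. Matching leftover demand with leftover capacity from the leaves upward is also a known device; see, e.g.,~\cite{dai}. Our proof uses no result from these papers.

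\subsection{Organization}

Sections~\ref{guess}--\ref{dp} prove Theorem~\ref{ptas}. Section~\ref{variants} applies the same proof to variants of the problem on a tree.

\section{PTAS for Min-Max $r$-Gathering on a Tree}

Let $T$ be a tree with non-negative edge lengths and path metric $d$, with the users and facilities on its vertices. Put $n=|\U|+|\F|$, and let $L=\{0\}\cup\{r,\dots,|\U|\}$ be the set of permitted loads of a facility. We assume $\F\neq\emptyset$ and $r\le|\U|$, so that a solution exists.

Root $T$ anywhere, and move each user and each facility to a new leaf of its own, attached by an edge of length zero. Delete subtrees without users or facilities, and suppress non-root vertices with one child. Now the leaves are exactly the users and facilities, their distances are unchanged, and $T$ has at most $2n$ vertices.

Write $T_v$ for the subtree rooted at $v$, and $h(v)=d(\rt,v)$ for the \emph{depth} of $v$. For $u,s$ in $T_v$, the walk from $u$ to $s$ through $v$ gives
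\begin{equation}\label{lca}
d(u,s)\le h(u)+h(s)-2h(v),
\end{equation}
with equality if $v$ is the lowest common ancestor of $u$ and $s$.

\subsection{Algorithm. Part 1: Guessing the Optimal Value}\label{guess}

We construct a procedure $\Solve(b)$, for $b\ge0$, with three properties.
\begin{enumerate}
\item[(a)] It either fails or returns a solution of cost at most $(1+\epsilon)b$.
\item[(b)] It does not fail if $\OPT\le b$.
\item[(c)] It runs in $n^{O(1/\epsilon)}$ time.
\end{enumerate}
This suffices for Theorem~\ref{ptas}. Indeed, $\OPT$ is one of the at most $n^2$ user--facility distances, so we run $\Solve$ on all of them and output the cheapest solution returned.

\subsection{Algorithm. Part 2: Labeling Users and Seats}\label{labels}

Let $t=\epsilon b/2$. The \emph{label} $\lambda(z)$ of a leaf $z$ is $h(z)$ rounded down to a multiple of $t$ (or $h(z)$ itself if $t=0$). Thus
\begin{equation}\label{round}
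h(z)-t\le\lambda(z)\le h(z).
\end{equation}

A \emph{partial solution} in $T_v$ gives each facility in $T_v$ some number $k\in L$ of \emph{seats}, which have the position and the label of that facility. It also matches some users in $T_v$ to distinct seats, each within distance $(1+\epsilon)b$ of its user. We record the labels of what remains unmatched in a monomial, the \emph{signature}
\[
\prod_{\text{unmatched users }u}x_{\lambda(u)}\ \prod_{\text{unmatched seats }s}y_{\lambda(s)},
\]
where the $x_i$ and $y_j$ are formal variables. A partial solution in $T$ with signature $1$ seats every user and fills every seat. It is therefore a solution of cost at most $(1+\epsilon)b$.

\subsection{Dynamic Programming}\label{dp}

We compute a set $\DP[v]$ of monomials for every vertex $v$, from the leaves upward. For a user $u$ and a facility $f$, let
\[
\DP[u]=\{x_{\lambda(u)}\},\qquad \DP[f]=\{y_{\lambda(f)}^{\,k}: k\in L\}.
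\]
For an inner vertex $v$, let $\DP[v]$ consist of all monomials obtainable in the following two steps.
\begin{description}
\item[Multiply.] For each child $c$, choose a monomial in $\DP[c]$ whose labels are all at most $h(v)+b$. Take the product of the chosen monomials.
\item[Cancel.] Zero or more times, remove a factor $x_iy_j$ with $i+j-2h(v)\le b$.
\end{description}
$\Solve(b)$ succeeds if $1\in\DP[\rt]$, and fails otherwise. The next three lemmas give (a), (b), and (c), in this order.

\begin{lemma}\label{sound}
Every monomial in $\DP[v]$ is the signature of a partial solution in $T_v$.
\end{lemma}

\begin{proof}
We use induction; at a leaf, take the empty matching. Multiplying signatures corresponds to taking the union of partial solutions in the disjoint subtrees of the children. If a factor $x_iy_j$ is removed at $v$, the current partial solution has an unmatched user $u$ with label $i$ and an unmatched seat $s$ with label $j$. By \eqref{lca} and \eqref{round},
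\[
d(u,s)\le (i+t)+(j+t)-2h(v)\le b+2t=(1+\epsilon)b.
\]
So we may match $u$ to $s$, which removes $x_iy_j$ from the signature.
\end{proof}

With each monomial we store one partial solution, built as in this proof. On success, $\Solve(b)$ returns the one stored with $1\in\DP[\rt]$.

\begin{lemma}\label{complete}
If $\OPT\le b$, then $1\in\DP[\rt]$.
\end{lemma}

\begin{proof}
Fix an optimal solution. Create one seat for each user at its assigned facility, and call the two \emph{partners}. Let $M_v$ be the product of the variables of those users and seats in $T_v$ whose partners lie outside $T_v$. Since $M_{\rt}=1$, it suffices to show by induction that $M_v\in\DP[v]$. At a leaf this holds by definition.

Let $v$ be an inner vertex. If a user or seat $z$ contributes to $M_c$ for a child $c$, then the path from $z$ to its partner passes through $v$, so $\lambda(z)\le h(z)\le h(v)+b$. Hence the first step may form $\prod_c M_c$. This product is $M_v$ times one factor $x_{\lambda(u)}y_{\lambda(s)}$ for each pair of partners $u,s$ with lowest common ancestor $v$. For such a pair, \eqref{round} and the equality case of \eqref{lca} give
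\[
\lambda(u)+\lambda(s)-2h(v)\le d(u,s)\le b.
\]
So the second step may remove all these factors, leaving $M_v$.
\end{proof}

\begin{lemma}\label{time}
$\Solve(b)$ can be implemented in $n^{O(1/\epsilon)}$ time.
\end{lemma}

\begin{proof}
Consider the monomials formed at an inner vertex $v$, including partial products. Their labels are at most $h(v)+b$ by construction, and at least $h(v)-t$ because they come from leaves of $T_v$. This range contains at most $2/\epsilon+2$ labels (at most one if $b=0$), so at most $4/\epsilon+4$ variables occur. Every exponent is at most $|\U||\F|<n^2$. Hence there are at most $N=n^{8/\epsilon+8}$ such monomials. The set at a leaf also has size at most $N$.

We multiply in the children one at a time and discard duplicates, which takes at most $N^2$ multiplications per edge. We then close the set under cancellation by a graph search, trying at most $n^2$ factors $x_iy_j$ on each of at most $N$ monomials. As $T$ has at most $2n$ vertices, the total time is $N^{O(1)}=n^{O(1/\epsilon)}$.
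\end{proof}

The proof of Theorem~\ref{ptas} is complete.

\subsection{Variants}\label{variants}

Kumabe and Maehara~\cite{km-tree} extend their scheme to a bound on the number of open facilities and to a bound on the number of ignored users. Each extension costs us one more variable. Moreover, the form of the set $L$ played no role above, so we may also allow capacities and non-uniform lower bounds.

\begin{theorem}
Suppose that each facility $f$ on a tree has its own set $L_f\subseteq\{0,\dots,|\U|\}$ of permitted loads, at most $p$ facilities may receive users, and at most $q$ users may be ignored. For $0<\epsilon\le1$, in $n^{O(1/\epsilon)}$ time we can find an assignment that meets these constraints and has cost at most $1+\epsilon$ times the minimum, or report that no assignment meets them.
\end{theorem}

\begin{proof}
A partial solution may now declare users ignored. An ignored user is never matched, and contributes a new variable $\beta$ to the signature in place of its $x$-variable. Each facility with at least one seat contributes a new variable $\alpha$. Accordingly, we start from
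\[
\DP[u]=\{x_{\lambda(u)},\,\beta\},\qquad
\DP[f]=\{\alpha^{\min(k,1)}\,y_{\lambda(f)}^{\,k}: k\in L_f\},
\]
and succeed if $\DP[\rt]$ contains $\alpha^{p'}\beta^{q'}$ with $p'\le p$ and $q'\le q$. The new variables have no labels and are never cancelled, so the proof of Lemma~\ref{sound} is unchanged. In Lemma~\ref{complete}, we include in $M_v$ the factors $\alpha$ and $\beta$ contributed by the leaves of $T_v$. In Lemma~\ref{time}, $N$ grows by a factor of at most $(n+1)^2$. We try $b=0$ and all user--facility distances, and report infeasibility if every call fails.
\end{proof}

\end{document}
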